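# Median-Based Pricing for Repeated Contextual Auctions: A Short Proof of the $O(\log^2 T)$ Strategic Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhiyanov and Drutsa (2020) proved that a deterministic seller can achieve regret $O(\log^2 T)$ in repeated contextual posted-price auctions against a discounting strategic buyer, for every sequence of contexts. We give a short, self-contained proof that also lowers the dimension factor from $d^3$ to $d^{3/2}$. The seller uses one rule in every round: she offers slightly less than a median of her knowledge set and acts on the answer after a delay. The analysis consists of one comparison of buyer strategies, one homothety and a volume count.

## 1. Introduction

An ad exchange often sells to the same advertiser many times, and with a single bidder its reserve price is a take-it-or-leave-it offer. An advertiser who knows that his answers determine later offers may refuse a profitable deal in order to lower them (Amin et al., 2013). The exchange must therefore learn from answers that may be deliberately misleading.

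We consider goods described by $d$ features and a buyer whose valuation is linear in them. Amin et al. (2014) and Golrezaei et al. (2019) bounded the expected regret for random features. Zhiyanov and Drutsa (2020), henceforth ZD, obtained $O(\log^2 T)$ deterministically for arbitrary features. Their algorithm tracks all $d$ intrinsic volumes of a knowledge set, sorts them into buckets, and switches between learning, penalization and exploitation.

We show that ordinary volume and a single pricing rule suffice (Theorem 1). A rejected price just below the median halves the knowledge set. An accepted price loses revenue only if the true parameter lies well above the median. In that case, contracting the set *towards the true parameter* shows that the acceptance also removes a constant fraction of the volume. Every costly round thus makes progress, and the seller never has to decide whether to learn or to exploit.

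The whole proof is in Sections 4–6 and relies on no cited result. ZD state their theorem for their own algorithm, which differs from ours. Appendix A therefore uses the same two tools to prove the bound for that algorithm as well. Theorem 1 does not depend on the appendix.

## 2. Setup of Repeated Contextual Auctions

There are $T\ge2$ rounds, and the buyer has a private parameter $\theta^*\in[0,1]^d$. In round $t$ both parties see a unit vector $x_t\in\mathbb R^d$. The buyer's valuation is $v_t:=\langle x_t,\theta^*\rangle\le\sqrt d$. The seller offers a price $p_t$, which the buyer accepts ($a_t=1$) or rejects ($a_t=0$). The price is computed from $x_{1:t}$ and $a_{1:t-1}$ by a deterministic algorithm $\mathcal A$ known to the buyer.

The buyer has a discount rate $\gamma\in[0,1)$ and a belief $D$ about the sequence of contexts. In each round $t$ he plays the first move of a strategy that maximizes
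$$\mathbb E_D\Big[\sum_{s=t}^T\gamma^{s-t}a_s(v_s-p_s)\,\Big|\,x_{1:t}\Big],$$
with ties broken arbitrarily. For these decisions, the *strategic regret* is
$$\mathtt{SReg}(T,\mathcal A,\theta^*,\gamma,x_{1:T},D):=\sum_{t=1}^T(v_t-a_tp_t).$$
Throughout, we set
$$\varepsilon:=\frac1T,\qquad r:=\Big\lceil\log_\gamma\frac{1-\gamma}{dT}\Big\rceil=\Big\lceil\frac{\log(dT)}{\log(1/\gamma)}+\log_\gamma(1-\gamma)\Big\rceil,\tag{1}$$
with $r:=1$ if $\gamma=0$.

The guarantee of ZD (Theorem 1) is that, for all $\theta^*$, $x_{1:T}$ and $D$,
$$\mathtt{SReg}=O\big(d^3\,r\log(dT)\big).\tag{2}$$
Their Eq. (9) expands this into two terms and omits the rounding. It also prints the negative factor $\log_2\gamma$ where their penalization length gives $1/\log_2(1/\gamma)$, a misprint that (2) corrects.

## 3. Related Work and Background

**Related work.** Bounding a lie by the discounted surplus it can earn is standard (Amin et al., 2013; Mohri & Munoz, 2014; Drutsa, 2017). Haghtalab et al. (2022, Proposition 2.1) showed that delayed feedback makes a discounting agent nearly myopic. They noted that the delay can be implemented by interleaving copies of a learner, as in Weinberger and Ordentlich (2002). We use this device. Our Proposition 1 is a common form of their argument and of Propositions 1–2 of ZD.

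**Background on volume-based pricing.** Relaxing cuts to tolerate small errors goes back to the ShallowPricing algorithm of Cohen et al. (2020). The closest precursor of our pricing rule is due to Liu et al. (2021), for truthful buyers. Their Algorithm 2 prices just below a volume quantile of a padded knowledge set, whose volume is bounded below by that of a ball. Their Algorithm 3, for symmetric loss, perturbs a median at random. Contraction towards an optimum is classical in the analysis of cutting-plane methods, and ZD use homotheties centred at extreme points.

We know of no published proof of (2) other than ZD's. One could be assembled from the reduction of Haghtalab et al. and an error-tolerant pricing algorithm, but it would inherit the analysis of that algorithm:

- ShallowPricing needs volume and eigenvalue estimates for ellipsoid updates.
- The method of Liu et al., once adapted to errors, needs a width test and a slab estimate through a largest section and two cones.
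- The robust median method of Castiglioni and Stradi (2026) needs a density potential and a determinant potential.

Each of them also has a separate rule for exploitation. Our contribution is to tie the loss of volume directly to the regret of the round, by a homothety centred at $\theta^*$. Lemma 1 then replaces those estimates, and no exploitation rule is needed.

## 4. Auxiliary definitions and statements

For a compact convex set $S\subset\mathbb R^d$, a unit vector $x$ and $q\in\mathbb R$, put
$$S^+(q,x):=\{\theta\in S:\langle x,\theta\rangle\ge q\},\qquad S^-(q,x):=\{\theta\in S:\langle x,\theta\rangle\le q\}.$$
If $\mathrm{Vol}(S)>0$, the *median* $\mathrm{med}(S,x)$ is the value of $q$ at which these two sets have equal volume. Otherwise we set $\mathrm{med}(S,x):=0$.

**Lemma 1.** *Suppose that $S$ contains a point $z$ with $\langle x,z\rangle=q+g$, where $g>0$. Then, for all $h\ge0$,*
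$$\mathrm{Vol}\,S^+(q-h,x)\le(1+h/g)^d\;\mathrm{Vol}\,S^+(q,x).$$

*Proof.* Let $\lambda:=g/(g+h)$. If $\theta\in S^+(q-h,x)$, then $z+\lambda(\theta-z)$ lies in $S$ by convexity, and its inner product with $x$ is at least $q+g-\lambda(g+h)=q$. So $S^+(q,x)$ contains a copy of $S^+(q-h,x)$ scaled by $\lambda$. ∎

## 5. Localization of the buyer valuation

**Proposition 1.** *Fix the history up to the offer $p_t$, an integer $n\ge1$ and a number $M\ge0$. Suppose that in every continuation of the game*

*(a) changing $a_t$ alone does not change $p_s$ for $t<s<t+n$;*

*(b) $v_s-p_s\le M$ for $s\ge t+n$.*

*Let $\Delta:=\gamma^nM/(1-\gamma)$. Then $v_t\ge p_t-\Delta$ if the strategic buyer accepts, and $v_t\le p_t+\Delta$ if he rejects. Both inequalities are strict when $\Delta>0$.*

*Proof.* Let $\sigma$ be his optimal strategy. Let $\sigma'$ make the opposite decision in round $t$, repeat in rounds $t<s<t+n$ the decisions that $\sigma$ would have produced on the same contexts, and reject afterwards. By (a) and (b), on every sequence of contexts the surplus of $\sigma$ exceeds that of $\sigma'$ by at most
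$$(2a_t-1)(v_t-p_t)+\sum_{s=t+n}^T\gamma^{s-t}M.$$
This number does not depend on future contexts, so it is nonnegative by the optimality of $\sigma$. The finite sum is at most $\Delta$, and is less than $\Delta$ when $\Delta>0$. ∎

## 6. Algorithm

The seller keeps $r$ knowledge sets and uses them in rotation, so the answer given in round $t$ is first used in round $t+r$.

> **Algorithm 1.** Let each of $S_1,\dots,S_r$ be the closed ball of radius $2\sqrt d$ centred at the origin. For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and compute $\mu_t:=\mathrm{med}(S_t,x_t)$.
> 2. Offer $p_t:=\max(\mu_t-2\varepsilon,\,0)$.
> 3. On acceptance, set $S_{t+r}:=S_t^+(p_t-2\varepsilon,x_t)$. On rejection, set $S_{t+r}:=S_t^-(p_t+2\varepsilon,x_t)$.

### 6.1. Properties of the Algorithm

Prices are nonnegative, so Proposition 1 applies in every round with $n=r$ and $M=\sqrt d$. By (1) we have $\Delta\le\varepsilon$. Hence
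$$a_t=1\ \Rightarrow\ v_t\ge p_t-\varepsilon,\qquad\qquad a_t=0\ \Rightarrow\ v_t\le p_t+\varepsilon.\tag{3}$$

**Lemma 2.** *Every $S_t$ contains the ball $B$ of radius $\varepsilon$ centred at $\theta^*$.*

*Proof.* The initial sets contain $B$. Each $\theta\in B$ satisfies $|\langle x_t,\theta\rangle-v_t|\le\varepsilon$, so by (3) it survives every cut. ∎

Call round $t$ *costly* if $v_t-a_tp_t>10d\varepsilon$.

**Lemma 3.** *If round $t$ is costly, then $\mathrm{Vol}(S_{t+r})\le\frac56\mathrm{Vol}(S_t)$.*

*Proof.* Suppose the buyer rejects. Then $p_t\ge v_t-\varepsilon>0$ by (3), so $p_t=\mu_t-2\varepsilon$. Thus $S_{t+r}=S_t^-(\mu_t,x_t)$, which has half the volume of $S_t$.

Suppose he accepts. Since $p_t\ge\mu_t-2\varepsilon$, we have
$$S_{t+r}\subseteq S_t^+(\mu_t-4\varepsilon,x_t)\qquad\text{and}\qquad v_t-\mu_t\ge v_t-p_t-2\varepsilon>8d\varepsilon.$$
By Lemma 2, $\theta^*\in S_t$. Lemma 1 with $z=\theta^*$, $q=\mu_t$ and $h=4\varepsilon$ gives
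$$\mathrm{Vol}(S_{t+r})\le\Big(1+\frac1{2d}\Big)^d\,\frac{\mathrm{Vol}(S_t)}2\le\frac{\sqrt e}2\,\mathrm{Vol}(S_t)\le\frac56\,\mathrm{Vol}(S_t).\qquad∎$$

### 6.2. Main result

**Theorem 1.** *Let $\mathcal A$ be Algorithm 1. For all $\theta^*\in[0,1]^d$, all sequences $x_{1:T}$ of unit vectors and all beliefs $D$,*
$$\mathtt{SReg}(T,\mathcal A,\theta^*,\gamma,x_{1:T},D)\le10d+6\,d^{3/2}\,r\,\ln\big(2\sqrt d\,T\big).$$
*In particular (2) holds, and the regret is $O(\log^2T)$ for fixed $d$ and $\gamma$.*

*Proof.* Fix $i\in\{1,\dots,r\}$, and suppose that $N$ of the rounds $i,i+r,i+2r,\dots$ are costly. The sets $S_i\supseteq S_{i+r}\supseteq\cdots$ are nested, so Lemmas 2 and 3 give
$$\Big(\frac56\Big)^N\ge\frac{\mathrm{Vol}(B)}{\mathrm{Vol}(S_i)}=\big(2\sqrt d\,T\big)^{-d}.$$
Since $\ln(6/5)\ge1/6$, we get $N\le6d\ln(2\sqrt d\,T)$. Summing over $i$, there are at most $6dr\ln(2\sqrt d\,T)$ costly rounds, and each has regret at most $v_t\le\sqrt d$. The other rounds contribute at most $10d\varepsilon T=10d$. ∎

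## 7. Discussion

**Asymptotics.** The dependence on $T$ and $\gamma$ is that of (2), and the bound is smaller by a factor of order $d^{3/2}$. The gap to the $\Omega(\log\log T)$ lower bound of Kleinberg and Leighton (2003) remains.

**Unknown horizon.** As in ZD, one can restart the algorithm on phases of length $2^{2^i}$. A decision affects no other phase and prices stay nonnegative, so Proposition 1 still applies. The bounds for the phases sum to $O(d^{3/2}r\log(dT))$.

**Unknown discount.** The quantity $\Delta$ is increasing in $\gamma$. Theorem 1 therefore holds with $r$ computed from any known $\gamma_0\in[\gamma,1)$.

## 8. Conclusion

The $O(\log^2T)$ guarantee against a strategic buyer follows from three facts. Delay makes the answers accurate to within $1/T$. Relaxed cuts then preserve a ball around the true parameter. Finally, each costly round removes at least a sixth of a knowledge set.

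## Appendix A. The original algorithm of Zhiyanov and Drutsa

Here we prove (2) for ZD's algorithm, unchanged, without citing any of their statements. The algorithm is defined through the intrinsic volumes $V_0=1,V_1,\dots,V_d=\mathrm{Vol}$, so we need the following general facts about them (Paes Leme & Schneider, 2018, Sections 5–6).

- **(F1)** On compact convex sets, $V_i$ is nonnegative, monotone, continuous, translation invariant and homogeneous of degree $i$. It satisfies $V_i(A\cup A')+V_i(A\cap A')=V_i(A)+V_i(A')$ whenever $A\cup A'$ is convex. Also, $V_1([0,1]^d)=d$.
- **(F2)** The numbers $\varphi_i:=(i!\,V_i(S))^{1/i}$ are nonincreasing in $i$.
- **(F3)** A cone of height $h$ over a compact convex base $K$ in a hyperplane has $V_{i+1}\ge hV_i(K)/(i+1)$ for $0\le i<d$ (their Lemma 13).

By (F1), Lemma 1 holds for $V_i$ with exponent $i$, with the same proof.

**The algorithm.** Let $\gamma\in(0,1)$, and put
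$$l_k:=d^2(1+\tfrac1d)^{-k},\quad E:=(1+\tfrac1d)^d,\quad\alpha:=\big(\tfrac{8E}{8E-1}\big)^{1/d}-1,\quad\beta:=1-(\tfrac34)^{1/d}.$$
Initially $S=[0,1]^d$. Given a context $x$, write $S^\pm(q)$ for $S^\pm(q,x)$. Let $[\underline p,\overline p]$ be the range of $\langle x,\cdot\rangle$ on $S$, and let $w:=(\overline p-\underline p)/2$. If $w<1/T$, the round is *exploiting*: the price is $\underline p$ and $S$ is kept. Otherwise it is a *learning* round, which proceeds as follows.

1. For $1\le i\le d$, define $k(i)$ by $\varphi_i\in(l_{k(i)+1},l_{k(i)}]$, and let $u_i:=l_{k(i)+1}^i/i!$. If $V_i(S)-V_i(S^+(\overline p))>u_i/4$, choose $q_i\in(\underline p,\overline p)$ with $V_i(S)-V_i(S^+(q_i))=u_i/4$. Otherwise let $q_i:=\overline p$.
2. Let $K_i:=S^+(q_i)\cap S^-(q_i)$, $L_i:=(2^{i+1}i!\,V_i(K_i))^{1/i}$ and $L_0:=\infty$. Choose $j$ with $L_{j-1}>w\ge L_J$, where $J:=\max\{i:k(i)=k(j)\}$.
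3. Let $m$ be the least integer with $\Delta:=\gamma^m\,\mathrm{diam}(S)/(1-\gamma)\le\alpha\beta w$; it is positive. Offer $p:=\max(\underline p,\,q_J-\Delta)$. Replace $S$ by $S^+(p-\Delta)$ on acceptance and by $S^-(p+\Delta)$ on rejection.
4. Offer $d+1$ in the next $m-1$ rounds. If this price is ever accepted, offer it in all remaining rounds.

These choices are possible as long as $S$ has an interior point, which Step 2 below shows is preserved. The $q_i$ exist by continuity. By (F2), indices with equal $k(i)$ form consecutive blocks. Since $L_d=0$, there is a first block whose last index $J$ has $L_J\le w$, and its first index is an admissible $j$.

**Theorem 2.** *For all $\theta^*$, $x_{1:T}$ and $D$, this algorithm has strategic regret $O(d^{5/2}\,r\log(dT))$.*

*Proof.* Consider a learning round, and write $V,u,q,K$ for $V_J,u_J,q_J,K_J$. By the definition of $k(J)$, we have $u<V(S)\le Eu$.

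*Step 1: the section $K$ is small.* This step follows Paes Leme and Schneider. Every section of $S$ orthogonal to $x$ is the base of a cone in $S$ of height at least $w$. So (F3) gives $\varphi_1\ge w$, and $(2\varphi_{i+1})^{i+1}\ge wL_i^i$ for $1\le i<d$. Hence
$$\min(w,L_i)\le2\varphi_{i+1}\qquad(0\le i<d).$$
Taking $i=j-1$ and using $k(j)=k(J)$ gives
$$1/T\le w\le2\varphi_j\le4\varphi_J.\tag{4}$$
If $J<d$, taking $i=J$ gives $L_J\le2\varphi_{J+1}\le2l_{k(J)+1}$, so $V(K)\le u/2$. If $J=d$, then $V(K)=0$.

*Step 2: either answer shrinks $V$.* If $q=\overline p$, then $S^+(q)=K$ and $V(S)\le u/4+V(K)<u$, which is false. So $\underline p<q<\overline p$ and $V(S)-V(S^+(q))=u/4$. By (F1),
$$V(S^-(q))=\tfrac u4+V(K)\le\tfrac34V(S),\qquad V(S^+(q))\le\big(1-\tfrac1{4E}\big)V(S).$$
Apply Lemma 1 in the direction $-x$, centred at a point of $S$ at level $\underline p$. It gives
$$V(S)\le\Big(\frac{2w}{q-\underline p}\Big)^JV(S^-(q)).$$
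Thus $q-\underline p\le2w(3/4)^{1/J}\le2w(1-\beta)$, that is, $\overline p-q\ge2\beta w$.

Now apply Lemma 1 in the direction $x$, centred at a point at level $\overline p$, with $h=2\Delta\le2\alpha\beta w$:
$$V(S^+(q-2\Delta))\le(1+\alpha)^d\big(1-\tfrac1{4E}\big)V(S)=\tfrac{8E-2}{8E-1}\,V(S)\le\tfrac{20}{21}\,V(S).$$
In particular $q-2\Delta>\underline p$, so $p=q-\Delta$. The new set is therefore $S^+(q-2\Delta)$ or $S^-(q)$. In both cases it has an interior point, and $V$ is multiplied by at most $20/21$.

*Step 3: counting rounds.* Each $\varphi_i$ starts at no more than $d$ and never increases. Whenever $J=i$, it is at least $1/(4T)$ by (4), and is then multiplied by at most $(20/21)^{1/d}$. So there are at most $d\,(1+21d\ln(4dT))$ learning rounds. Since $\alpha\ge1/(22d)$, $\beta\ge1/(4d)$, $\mathrm{diam}(S)\le\sqrt d$ and $T\ge2$,
$$m\le\Big\lceil\log_\gamma\frac{1-\gamma}{88\,d^{5/2}\,T}\Big\rceil\le8r.$$
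The buyer never accepts $d+1$, because rejecting everything is strictly better. Learning and penalization therefore occupy $O(d^2r\log(dT))$ rounds.

*Step 4: regret.* Suppose $\theta^*\in S$ in a learning round. Every later price is $d+1$ or at least $\min_{\theta\in S}\langle x_s,\theta\rangle$, so Proposition 1 applies with $n=m$ and $M=\mathrm{diam}(S)$. By induction, $\theta^*$ satisfies every cut strictly. It follows that every round has regret at most $\sqrt d$.

In an exploiting round, strictness gives $\lambda\theta^*\in S$ for some $\lambda\in(0,1)$. So $v_t>0$ implies $\underline p<v_t$, and the buyer then accepts, since his answer affects no later price. Whatever the sign of $v_t$, the regret of the round is thus at most $2w<2/T$. The total regret is at most $2+\sqrt d\cdot O(d^2r\log(dT))$. ∎
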